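# The Reach of the Broken Adaptive Ridge Recursion in High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Broken Adaptive Ridge (BAR) estimator is defined as the limit of a reweighted Ridge recursion, but its error bounds in high-dimensional vector autoregressions are proved for fixed points of a coordinatewise thresholding rule. We ask whether the recursion itself can be tuned to attain these bounds, and show that it cannot. Consider a small system observed together with many irrelevant Gaussian series, with $T$ observations and $K=T^{\nu+o(1)}$ regressors, $\nu>1$. Uniformly over the tuning parameters, the recursion discards every regressor whose distance from the response in the covariance graph exceeds $\{V(\nu)+o(1)\}\log_2\log T$. The function $V$ is an explicit devil's staircase, and the bound is attained. In a well-conditioned Gaussian autoregression where the thresholding fixed points have error $T^{-1/2+o(1)}$, the optimally tuned and optimally stopped recursion has error $(\log T)^{-V(\nu)+o(1)}$. With conditionally heteroskedastic errors it can be inconsistent under optimal tuning, even when the number of relevant regressors is fixed.

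## 1 Introduction

Broken Adaptive Ridge (BAR; Dai et al., 2018) starts from a Ridge fit and then repeats Ridge regression, each time penalizing a coefficient by the inverse square of its previous value. The estimator is the limit of this recursion. A second description comes from the limiting first-order conditions, which can be solved one coordinate at a time by thresholding (Kawaguchi et al., 2021). Cubadda, Margaritella and Prifti (2026; henceforth CMP) introduce BAR for vector autoregressions (VARs) through the first description and analyze the second. With $s$ relevant regressors out of $K$, they prove that thresholding fixed points have $\ell_2$ error $O_p(\sqrt{s\log K/T})$, where $K$ may be any power of $T$.

The two descriptions need not agree. At a thresholding fixed point with penalty $\lambda$, the sample covariance of each excluded regressor with the residual is at most $2\sqrt\lambda$ in absolute value, and the proof in CMP uses this inequality. The recursion imposes no such restriction, because zero attracts every coordinate that comes close to it. When $K\gg T$, can the recursion nevertheless be tuned to attain the CMP rate? If not, what is the best it can do?

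The oracle theorems of Dai et al. (2018) and Kawaguchi et al. (2017) require fewer regressors than observations, possibly after screening. Frommlet and Nuel (2016) describe the recursion for orthogonal designs. Its unpenalized counterpart is the FOCUSS algorithm of Gorodnitsky and Rao (1997). Daubechies et al. (2010) prove local convergence of smoothed nonconvex reweighting, and Aravkin, Burke and He (2019) give failure examples for the $\ell_1$ version. Kaushik, Romberg and Muthukumar (2024) characterize a fixed number of reweighting steps when $K\asymp T$, the regressors are independent, and each step uses fresh data. It is also known that quadratic reweighting does not restore a deleted variable (Hunter and Li, 2005), and that marginal screening misses regressors uncorrelated with the response (Fan and Lv, 2008). Neither observation settles the question: we show that a suitably tuned recursion recovers a diverging number of such regressors. We know of no earlier bound that holds over the whole tuning range and all iterations.

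This paper proves three results.

1. For every tuning, the recursion reaches at most $\{V(\nu)+o(1)\}\log_2\log T$ steps from the response in the covariance graph. With the penalty $\lambda\asymp\log K/T$, it reaches a bounded number of steps (Theorem 1).
2. There is a VAR with fixed sparsity, satisfying the assumptions of CMP, for which no tuning and no stopping rule make the recursion consistent (Theorem 2).
3. In a Gaussian VAR the first bound is attained. This gives a sharp sparsity threshold for the oracle property and the exact exponent of a logarithmic error rate (Theorem 3 and Corollary 1).

Here "every tuning" means every initial penalty $\xi\ge0$ and every $\lambda\ge e^{-T}$, even if chosen with knowledge of the data and the true coefficients.

The main difficulty is that the recursion reuses one sample for a diverging number of steps while raising random scores to growing powers. We handle this by a decoupling bound that holds for all trajectories at once. It combines rotation invariance with a leave-one-out argument, the latter as in El Karoui et al. (2013). Our tridiagonal examples are in the spirit of the lower bounds for first-order methods in Nesterov (2004). The series defining $V$ is due to Böhmer (1927), and its connection with the doubling map is classical (Bullett and Sentenac, 1994).

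We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=x\vee0$, and "w.p.a.1" for "with probability approaching one". Positive constants $c,C$ may change between lines. They, and the deterministic factors $T^{o(1)}$, are uniform over coordinates, iterations and the tunings under consideration. Throughout, $T$ is large, $\ell=\log\log T$ and $L_T=\log_2\log T$.

## 2 Modeling Set up

Let $Y_t$ be a $K$-dimensional stable VAR(1), let $y_t$ be one of its components, and put $x_t=Y_{t-1}$. Stacking $T$ observations of the equation $y_t=x_t'\beta+u_t$ gives
$$y=X\beta+u.\tag{1}$$
The $j$th column of $X$ is $X_j$. We write $\Sigma=\mathbb E(x_tx_t')$ and $\hat\Sigma=X'X/T$.

**Assumption 1 (Core and noise regressors).**

(i) $K=T^{\nu+o(1)}$ with $\delta:=\nu-1>0$ fixed. The regressors split into a core $\mathcal C$, with $|\mathcal C|=O\{(\log T)^{1/5}\}$, and a set $\mathcal N$ of noise regressors, with $\beta_{\mathcal N}=0$.

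(ii) The variables $x_{j,t}$, $j\in\mathcal N$, are iid $N(0,1)$ across $j$ and $t$, and independent of the process $z_t=(y_t,x_{\mathcal C,t}')'$.

(iii) The process $z_t$ is stationary and centered, with unit variances. Its covariance matrix $\Sigma_z$ has eigenvalues bounded away from zero and infinity. The entries of $\hat\Sigma_z=T^{-1}\sum_tz_tz_t'$ have variances at most $C/T$.

The core need not be Gaussian or serially independent. Join two coordinates of $z_t$ by an edge when their covariance is nonzero. The *depth* $d_j\in\{1,2,\ldots,\infty\}$ of a core regressor is its distance from $y_t$ in this graph.

For $\xi\ge0$ and $\lambda>0$, the BAR recursion in dual form is
$$\hat\beta^{(\tau)}=D_\tau X'\alpha_\tau,\qquad \alpha_\tau=(XD_\tau X'+T\lambda_\tau I)^{-1}y,\tag{2}$$
where $D_0=I$ and $\lambda_0=\xi$, while $D_\tau=\operatorname{diag}(\hat\beta^{(\tau-1)})^2$ and $\lambda_\tau=\lambda$ for $\tau\ge1$. Thus $\hat\beta^{(\tau)}$ minimizes $T^{-1}\|y-Xb\|^2+\lambda\sum_jb_j^2/(\hat\beta_j^{(\tau-1)})^2$, with zero coordinates kept at zero. The choice $\xi=0$ starts from the minimum-norm interpolator. The residual $r_\tau=y-X\hat\beta^{(\tau)}$ equals $T\lambda_\tau\alpha_\tau$ and satisfies $\|r_\tau\|\le\|y\|$. The tuning range is $\mathcal T=\{(\xi,\lambda):\xi\ge0,\ \lambda\ge e^{-T}\}$.

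In both examples below, $\mathcal C=\{1,\ldots,s+1\}$ and $x_{s+1,t}=y_{t-1}$. The only nonzero row of the transition matrix is $\beta'$, with support $S=\{1,\ldots,s\}$. The depths are $d_j=j$ on $S$ and $d_{s+1}=\infty$.

**Example 1 (Gaussian chain).** Fix $\rho\in(0,1)$, let $1\le s\le(\log T)^{1/5}$, and let the $e_{j,t}$ be iid $N(0,1)$. Set
$$y_t=e_{0,t-1},\qquad x_{j,t}=\frac{\rho e_{j-1,t-1}-e_{j,t-1}}{\sqrt{1+\rho^2}},\quad j\in S.$$
Put $n_m=\sum_{i=0}^m\rho^{2i}$. The population regression of $y_t$ on the first $m$ regressors has coefficients and residual
$$\beta_j^{[m]}=\sqrt{1+\rho^2}\,\rho^j\frac{n_{m-j}}{n_m}\quad(j\le m),\qquad u_t^{[m]}=\frac1{n_m}\sum_{i=0}^m\rho^ie_{i,t-1}.\tag{3}$$
We extend $\beta^{[m]}$ by zeros. Then $\beta=\beta^{[s]}$, so $\beta_j\asymp\rho^j$ on $S$. The VAR innovations are iid Gaussian.

**Example 2 (Regime-switching chain).** Fix $s\ge2$. Let $(e_{0,t},\ldots,e_{s-1,t})$ be iid and uniform on the $2s$ signed coordinate vectors of length $\sqrt s$. Independently, let $\eta_t$ be iid $N(0,1)$. Set
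$$y_t=\frac{e_{0,t-1}(1+\eta_t)}{\sqrt2},\qquad x_{j,t}=\frac{e_{j-1,t-1}-e_{j,t-1}}{\sqrt2}\quad(j<s),\qquad x_{s,t}=e_{s-1,t-1}.$$
Then $\beta_j=1$ for $j<s$ and $\beta_s=1/\sqrt2$. The error $u_t=e_{0,t-1}\eta_t/\sqrt2$ is a martingale difference whose conditional variance is positive in only one regime.

**Remark 1 (Comparison with thresholding).** Both examples satisfy Assumption 1 and the hypotheses of Theorem 1 in CMP; see Appendix A.3. By that theorem, thresholding fixed points with $\lambda=C_\lambda\log K/T$ and $C_\lambda$ large have $\ell_2$ error $O_p(\sqrt{s\log K/T})$.

## 3 High-Dimensional Theory & Error Bounds for the Recursion

Assumption 1 is in force throughout, and proofs are in Appendix B. By Markov's inequality and Gaussian concentration, w.p.a.1,
$$\|y\|\vee\max_j\|X_j\|\le2\sqrt T,\qquad \|\hat\Sigma_z-\Sigma_z\|_F\le(\log T)^{2/9}T^{-1/2}.\tag{4}$$
We work on this event. The first lemma gives a level from which a coefficient cannot recover.

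**Lemma 1 (One-step bounds).** *For all $j$ and $\tau$,*
$$|\hat\beta_j^{(\tau+1)}|\le\min\left\{\frac{4(\hat\beta_j^{(\tau)})^2}{\lambda},\ \frac{2|\hat\beta_j^{(\tau)}|}{\sqrt\lambda}\right\}.$$
*In particular, once $|\hat\beta_j^{(\tau)}|\le\lambda/8$, it shrinks by at least half at every later step.*

### 3.1 Concentration and Decoupling of the Scores

Let $B=6\sqrt{\log K}$, and let $\bar\tau$ be the largest integer with $2^{\bar\tau}\le\log T/\sqrt\ell$. Then $\bar\tau/L_T\to1$. Define normalized scores and weights by
$$a_\tau=\frac{\alpha_\tau}{\|\alpha_\tau\|},\qquad g_{j,\tau}=\frac{X_j'a_\tau}{B},\qquad W_{j,0}=1,\qquad W_{j,\tau+1}=W_{j,\tau}^2g_{j,\tau}^2.\tag{5}$$
By (2), $(D_\tau)_{jj}=\sigma_\tau W_{j,\tau}$, where $\sigma_0=1$ and $\sigma_{\tau+1}=\sigma_\tau^2B^2\|\alpha_\tau\|^2$. Put
$$M_\tau=\frac1K\sum_{j\in\mathcal N}W_{j,\tau}X_jX_j',\qquad \pi_\tau=\frac{K\sigma_\tau}{K\sigma_\tau+T\lambda_\tau},\qquad \omega_{j,\tau}=\frac{T\pi_\tau}{K}W_{j,\tau}.\tag{6}$$
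The equation for $\alpha_\tau$ then gives
$$\{\pi_\tau M_\tau+(1-\pi_\tau)I\}a_\tau+\frac BT\sum_{j\in\mathcal C}\omega_{j,\tau}g_{j,\tau}X_j\in\operatorname{span}(y).\tag{7}$$
The tuning enters only through $\pi_\tau\in[0,1]$. Even when $\lambda$ is negligible, the noise regressors supply a penalty through $M_\tau$.

For $0\le m\le\infty$, let $Q_m$ project onto the span of $y$ and the core columns of depth at most $m$. A regressor of depth at least $d\ge2$ is uncorrelated with all variables generating $Q_{d-2}$. Hence (4) gives
$$\|Q_{d-2}X_j\|\le C(\log T)^{2/9}=o(B^{1/2})\qquad(d_j\ge d).\tag{8}$$

**Proposition 1 (Uniform decoupling).** *W.p.a.1, the following hold for all $\xi\ge0$, $\lambda>0$ and $\tau\le\bar\tau$.*

*(i) $\max_{j\in\mathcal N}|g_{j,\tau}|\le1$ and $T^{-o(1)}I\preceq M_\tau\preceq2I$.*

*(ii) For every integer $d\ge2$ and every $j\in\mathcal C$ with $d_j\ge d$,*
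$$|X_j'a_\tau|+|X_j'M_\tau a_\tau|\le3\|Q_{d-2}X_j\|+T^{-\delta/4}+T^{o(1)}\max_{k\le\tau}\ \max_{i\in\mathcal C:\,d_i\ge d-1}\omega_{i,k}|g_{i,k}|.\tag{9}$$

### 3.2 Propagation along the Covariance Graph

Inequality (9) suggests that a regressor passes a fraction $\omega_{j,\tau}$ of its score to the next depth. This fraction is small until $W_{j,\tau}$ reaches about $T^\delta$. By (5), one iteration doubles $\log_TW_{j,\tau}$ and adds at most one to it. The following sequence keeps track of the depth reached in this way. For $\kappa>0$, put $\theta=1/(2\kappa)$ and define $p_\tau=p_\tau(\kappa)$ by
$$p_0=0,\qquad p_{\tau+1}=\phi(p_\tau+\theta),\qquad \phi(x)=\lfloor x\rfloor+\min\{2(x-\lfloor x\rfloor),1\}.\tag{10}$$
Its speed is given by the function
$$V(\nu)=\sup\left\{w\ge0:\ \sum_{k\ge1}\frac{\lfloor kw\rfloor}{2^k}\le\frac1{\nu-1}\right\}.\tag{11}$$

**Lemma 2 (Speed of propagation).**

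*(i) $V$ is positive and continuous on $(1,\infty)$. The sequence $p_\tau$ is increasing, and $p_\tau=\tau V(1+\kappa)+O(1)$.*

*(ii) For every integer $d>p_\tau$,*
$$2\kappa(p_\tau-d+1)_++\{1-2\kappa(d-1-p_\tau)_+\}_+=2\kappa(p_\tau+\theta-d+1)_+.\tag{12}$$
*If $d>p_{\tau+1}$, the right side equals $\kappa(p_{\tau+1}-d+1)_+$. Otherwise $p_\tau+\theta-d+1\ge1/2$.*

*(iii) There is a dense set of $\kappa$, called regular, for which $p_\tau$ is periodic modulo one, no $p_\tau+\theta$ is a multiple of $1/2$, and $\sup_\tau|p_\tau(\kappa')-p_\tau(\kappa)|\to0$ as $\kappa'\to\kappa$.*

The series in (11) increases only by jumps, with one at each positive rational. Hence $V$ is a devil's staircase: it takes each positive rational value on an interval, and these intervals have full measure. Some of them are listed below.

| $\nu$ | $[5/4,\,4/3]$ | $[3/2,\,2]$ | $[13/6,\,12/5]$ | $[5/2,\,4]$ | $[9/2,\,8]$ |
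|---|---|---|---|---|---|
| $V(\nu)$ | $2$ | $1$ | $2/3$ | $1/2$ | $1/3$ |

**Proposition 2 (Weights and scores beyond $p_\tau$).** *Fix $0<\kappa<\kappa_0$. W.p.a.1, for every tuning with $\max_{k\le\bar\tau}T\pi_k/K\le T^{-\kappa_0}$, every $\tau\le\bar\tau$ and every $j\in\mathcal C$ with $d_j>p_\tau$,*
$$W_{j,\tau}\le T^{\kappa(p_\tau-d_j+1)_+},\qquad |g_{j,\tau}|\le B^{-1/2}\vee T^{1/2-\kappa(d_j-1-p_\tau)_+}.\tag{13}$$
*If $\kappa_0<\delta$, every tuning satisfies the condition.*

A regressor that has not been reached therefore falls behind many noise regressors, and each iteration squares its deficit. The next lemma shows that a large enough deficit is permanent. This avoids any detailed analysis of the later iterations, when the recursion may interpolate the data.

**Lemma 3 (Permanent exclusion).** *W.p.a.1, the following holds for all $(\xi,\lambda)\in\mathcal T$, $j\in\mathcal C$ and $\tau_0\le\bar\tau$. If $W_{j,k}\le1$ for $k\le\tau_0$ and $W_{j,\tau_0}\le K^{-4}$, then*
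$$\lim_{\tau\to\infty}\hat\beta_j^{(\tau)}=0,\qquad \inf_{\tau\ge0}\|\hat\beta^{(\tau)}-\beta\|\ge\frac{|\beta_j|}2-e^{-T}.\tag{14}$$

### 3.3 Selection and Estimation Error Rates

**Theorem 1 (Reach of the recursion).** *Fix $\epsilon>0$. There is a constant $d_*=d_*(\nu,\epsilon)$ such that, w.p.a.1:*

*(i) For every $(\xi,\lambda)\in\mathcal T$, (14) holds for every core regressor with $d_j\ge\{V(\nu)+\epsilon\}L_T$.*

*(ii) For every $\xi\ge0$ and $\lambda\ge T^\epsilon/K$, $\hat\beta_j^{(\tau)}\to0$ whenever $d_j\ge d_*$.*

*(iii) Let $\xi\ge0$ and $\lambda\ge1/T$. If $\nu>3/2$, then $\hat\beta_j^{(\tau)}\to0$ whenever $d_j\ge2$. If $\nu>2$, then $\hat\beta^{(\tau)}\to0$.*

Parts (ii) and (iii) cover the penalty $\lambda\asymp\log K/T$ that suits the thresholding rule. With this penalty, the recursion is inconsistent in Example 1 for a fixed $s$, and $s=2$ suffices when $\nu>3/2$. In Example 2, lowering the penalty does not help.

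**Theorem 2 (Inconsistency under optimal tuning).** *For every $\nu>1$ there is a fixed $s$ such that, in Example 2, w.p.a.1,*
$$\inf_{(\xi,\lambda)\in\mathcal T}\ \inf_{\tau\ge0}\|\hat\beta^{(\tau)}-\beta\|\ge\frac13.$$

In the Gaussian chain a much smaller penalty does help, by exactly as much as Theorem 1(i) allows. We state the result for limit points, so convergence of the recursion need not be assumed.

**Theorem 3 (The reach is attained).** *Consider Example 1 and fix $0<\epsilon<V(\nu)$. There is a $\kappa>\delta$ such that the following holds for*
$$\xi=T^\kappa,\qquad\lambda=(\log T)^2T^{-1-\kappa}.$$
*W.p.a.1, the iterates are bounded and each limit point $\hat\beta$ satisfies*
$$\{j\in S:\ j\le(V(\nu)-\epsilon)L_T\}\subseteq\operatorname{supp}(\hat\beta)\subseteq S,\qquad \|\hat\beta-\beta\|\le\rho^{\{V(\nu)-\epsilon\}L_T}.$$
*If $s\le\{V(\nu)-\epsilon\}L_T$, then $\hat\beta$ is within $1/T$ of the least-squares estimator on $S$.*

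**Corollary 1 (Sharp threshold and exact rate).** *Consider Example 1 and fix $\epsilon>0$. If $s\le\{V(\nu)-\epsilon\}L_T$, a deterministic tuning recovers $S$ w.p.a.1. If $s\ge\{V(\nu)+\epsilon\}L_T$, then w.p.a.1 no tuning in $\mathcal T$ recovers $S$, and*
$$\inf_{(\xi,\lambda)\in\mathcal T}\ \inf_{\tau\ge0}\|\hat\beta^{(\tau)}-\beta\|=(\log T)^{-V(\nu)\log_2(1/\rho)+o_p(1)}.$$
*The same holds with $\limsup_{\tau\to\infty}$ in place of $\inf_{\tau\ge0}$.*

For instance, with $\rho=1/2$ and $3/2\le\nu\le2$, the best error is $(\log T)^{-1+o_p(1)}$. On the same data, Remark 1 gives $T^{-1/2+o(1)}$ for thresholding. Since $\Sigma$ is well conditioned, the excess one-step forecast risk $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$ has the order of the squared $\ell_2$ error.

## 4 Conclusion

When $K$ exceeds $T$ by a power, the BAR recursion and the BAR thresholding rule define different estimators, and tuning does not close the gap. The recursion advances $V(\nu)$ steps along the covariance graph per iteration at best, and after about $\log_2\log T$ iterations it has lost the regressors it has not reached. The coordinatewise algorithm, which CMP adopt on computational grounds, therefore also has a statistical advantage: it lets an excluded regressor return. We have not treated the proportional regime $K\asymp T$, and we have proved attainability only for the Gaussian chain.

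# Appendix

## A Technical Details and Auxiliary Results

Besides Bernstein's inequality for sub-exponential variables, we use two standard facts.

- The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- A fixed coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $t$ in absolute value with probability at most $2e^{-mt^2/2}$.

### A.1 Weighted Gaussian Gram Matrices

Let $N$ be a $T\times n$ standard Gaussian matrix with columns $N_j$, where $K/2\le n\le K$. For an arbitrary sequence $\mathbf a=(a_0,a_1,\ldots)$ in $\mathbb R^T$, put
$$w_k(z;\mathbf a)=\prod_{i<k}\left(1\wedge\frac{|z'a_i|}B\right)^{2^{k-i}},\qquad M_k(\mathbf a)=\frac1K\sum_{j=1}^nw_k(N_j;\mathbf a)N_jN_j'.$$
Let $\bar M_k(\mathbf a)$ be the expectation of $M_k(\mathbf a)$ for deterministic $\mathbf a$. All factors of $w_k$ lie in $[0,1]$, so
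$$|w_k(z;\mathbf a)-w_k(z;\tilde{\mathbf a})|\le B^{-1}\sum_{i<k}2^{k-i}|z'(a_i-\tilde a_i)|.\tag{A.1}$$
In particular, $\|\bar M_k(\mathbf a)-\bar M_k(\tilde{\mathbf a})\|\le C2^k\max_{i<k}\|a_i-\tilde a_i\|$.

**Lemma A.1.** *There are deterministic $\gamma_k\in(0,1]$, with $\prod_{k\le\bar\tau}\gamma_k=T^{-o(1)}$, such that the following event has probability $1-O(e^{-cT})$. We have $\|N\|^2\le2K$, and for all $k\le\bar\tau$ and all $\mathbf a$ with $1/2\le\|a_i\|\le2$ for $i<k$,*
$$\|M_k(\mathbf a)-\bar M_k(\mathbf a)\|\le T^{-\delta/3},\qquad\gamma_kI\preceq M_k(\mathbf a)\preceq2I.$$

*Proof.* With the stated probability, $\|N\|^2\le2K$ and $\max_j\|N_j\|\le2\sqrt T$. The first bound gives $M_k(\mathbf a)\preceq2I$. The second, with (A.1), makes $M_k$ a $T^2$-Lipschitz function of $\mathbf a$.

For fixed $\mathbf a$ and a fixed unit vector $b$, Bernstein's inequality gives
$$\mathbb P\left\{|b'(M_k-\bar M_k)b|>\tfrac12T^{-\delta/3}\right\}\le2\exp(-cKT^{-2\delta/3}).$$
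A net of mesh $T^{-2-\delta}$ for $(a_0,\ldots,a_{k-1},b)$ has $\exp\{O(T\ell\log T)\}$ points. A union bound proves the deviation inequality.

For the lower bound, let $Z$ be standard Gaussian on $U=\operatorname{span}(a_0,\ldots,a_{k-1})$, and set
$$A=\{z\in U:\ \|z\|^2\le4k,\ |z'a_i|\ge2^{-i-4}\text{ for all }i<k\}.$$
Then $\mathbb P(Z\notin A)\le1/4+\sum_i2^{-i-3}\le1/2$. With $R=B/\ell^2\ge1$, a change of variables gives $\mathbb P(Z\in RA)\ge e^{-2kR^2}/2$. On $RA$,
$$w_k\ge\prod_{i<k}(2^{-i-4}\ell^{-2})^{2^{k-i}}\ge(2^{10}\ell^4)^{-2^k}.$$
Therefore $\mathbb Ew_k\ge\psi_k:=\frac12e^{-2kR^2}(2^{10}\ell^4)^{-2^k}$.

Since $w_k\le1$ and $\mathbb P(|N_1'b|<\psi_k/2)\le\psi_k/2$, we obtain $\mathbb E\{w_k(N_1;\mathbf a)(N_1'b)^2\}\ge\psi_k^3/8$. Hence $\bar M_k\succeq(\psi_k^3/16)I$. Finally,
$$\sum_{k\le\bar\tau}\log(1/\psi_k)\le C\left(\bar\tau^2B^2/\ell^4+2^{\bar\tau}\log\ell\right)=o(\log T),$$
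so the deviation inequality allows $\gamma_k=\psi_k^3/32$. ∎

### A.2 Decoupling along Arbitrary Trajectories

**Lemma A.2.** *Fix an orthogonal projector $Q$ of rank at most $\log T$ and a vector $x$ with $\|x\|\le2\sqrt T$. Put $P=I-Q$. With probability $1-O(e^{-(\log T)^2})$, the following holds for all $\tau\le\bar\tau$, all $\pi_0,\ldots,\pi_\tau\in[0,1]$, and all unit vectors $a_0,\ldots,a_\tau$ with $\|N'a_k\|_\infty\le B$ for $k<\tau$. If*
$$H_k=\pi_kM_k(\mathbf a)+(1-\pi_k)I,\qquad f_k=\|PH_ka_k\|,\qquad G=1\vee\frac{\|N'a_\tau\|_\infty}B,$$
*then*
$$|x'Pa_\tau|+|x'PM_\tau(\mathbf a)a_\tau|\le GT^{-\delta/4}+T^{1/2+o(1)}\Big(f_\tau+G\max_{k<\tau}f_k\Big).\tag{A.2}$$

*Proof.* Work on the event of Lemma A.1. For a large constant $C_0$, let $\Lambda=\prod_{k\le\bar\tau}(C_02^k/\gamma_k)=T^{o(1)}$.

*Step 1: a norm bound.* Consider any sequence with $1/2\le\|a_i\|\le2$ for $i<k$ and $\|Qa_i\|\le1$ for $i\le k$. The weight $w_k(N_j;Q\mathbf a)$ depends only on $QN_j$, so $P\bar M_k(Q\mathbf a)Q=0$. Consequently,
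$$\|PM_k(\mathbf a)Q\|\le T^{-\delta/3}+C2^k\max_{i<k}\|Pa_i\|.\tag{A.3}$$
Also $\gamma_k\|Pa_k\|\le\|PH_kPa_k\|\le f_k+\|PM_k(\mathbf a)Q\|$. Iterating gives
$$\|Pa_k\|\le\Lambda\Big(T^{-\delta/3}+\max_{i\le k}f_i\Big).\tag{A.4}$$
The left side of (A.2) is at most $6\sqrt T$, so the claim is trivial if some $f_k>1/(4\Lambda)$. Otherwise, (A.4) shows that the unit vectors in the lemma satisfy $\|Qa_k\|\ge1/2$ for all $k\le\tau$. We assume this from now on.

*Step 2: reference trajectories.* Take a deterministic $T^{-\nu}$-net of
$$\{b:Qb=b,\ 1/2\le\|b\|\le1\}\times[0,1].$$
There are at most $\exp\{(\log T)^3\}$ sequences $(b_k,\tilde\pi_k)_{k\le\bar\tau}$ of net points. For each, define $\tilde a_k$ successively by
$$Q\tilde a_k=b_k,\qquad P\tilde H_k\tilde a_k=0,\qquad\tilde H_k=\tilde\pi_kM_k(\tilde{\mathbf a})+(1-\tilde\pi_k)I.$$
The matrix $\tilde H_k$ involves only earlier vectors. Induction using Lemma A.1 and (A.4) shows that each system has a unique solution, with $\|P\tilde a_k\|\le\Lambda T^{-\delta/3}$. By (A.3), both $P\tilde a_k$ and $PM_k(\tilde{\mathbf a})\tilde a_k$ have norm at most $T^{-\delta/3+o(1)}$. Set both to zero outside the event of Lemma A.1.

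Let $O$ be an orthogonal matrix fixing the range of $Q$ pointwise. Replacing $N$ by $ON$ preserves its law and the event of Lemma A.1, and multiplies both vectors by $O$. Given its norm, each vector therefore has a uniform direction in the range of $P$. Its inner product with $x$ exceeds $2(\log T)^2$ times its norm in absolute value with probability at most $2e^{-c(\log T)^4}$. A union bound gives, for all net sequences and all $k$,
$$|x'P\tilde a_k|+|x'PM_k(\tilde{\mathbf a})\tilde a_k|\le T^{-\delta/3+o(1)}.\tag{A.5}$$

*Step 3: comparison.* Choose a net sequence approximating $(Qa_k,\pi_k)_{k\le\tau}$, and let $\Delta_k=\|a_k-\tilde a_k\|$. Put $G_k=1$ for $k<\tau$ and $G_\tau=G$. By (A.1),
$$\|\{M_k(\mathbf a)-M_k(\tilde{\mathbf a})\}a_k\|\le\frac{\|N\|\,\|N'a_k\|_\infty}{KB}\sum_{i<k}2^{k-i}\|N'(a_i-\tilde a_i)\|\le C2^kG_k\max_{i<k}\Delta_i.\tag{A.6}$$
Moreover,
$$P\tilde H_k(a_k-\tilde a_k)=PH_ka_k+P(\tilde H_k-H_k)a_k.$$
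Since $\gamma_kI\preceq\tilde H_k\preceq2I$ and $\|Q(a_k-\tilde a_k)\|\le T^{-\nu}$, it follows that
$$\Delta_k\le C\gamma_k^{-1}\Big(T^{-\nu}+f_k+2^kG_k\max_{i<k}\Delta_i\Big).$$
Iterate this inequality and use (A.6) once more. Both $\Delta_\tau$ and $\|M_\tau(\mathbf a)a_\tau-M_\tau(\tilde{\mathbf a})\tilde a_\tau\|$ are at most $T^{o(1)}(GT^{-\nu}+f_\tau+G\max_{k<\tau}f_k)$. Multiplying by $\|x\|$ and adding (A.5) proves (A.2). ∎

### A.3 Verification of Remark 1

In both examples, $z_t$ is 1-dependent with bounded fourth moments. In Example 1, $\Sigma_z$ has unit diagonal and off-diagonal entries along a path. The block $\Sigma_{SS}$ is uniformly diagonally dominant, and the error variance is at least $1-\rho^2$. In Example 2, $\Sigma_z$ is a fixed nonsingular matrix. This gives Assumption 1 and the population eigenvalue conditions of CMP.

The observations and VAR errors are uniformly sub-Gaussian functions of two consecutive iid innovations. The coordinatewise dependence norms in Assumption 1 of CMP are thus bounded, and the maximal ones are $O(\sqrt{\log K})$. Their Assumption 2 holds with exact sparsity $s$, and $s\sqrt{\log K/T}\to0$.

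Their Assumption 3 requires sample eigenvalues bounded below on sets of size $s+O\{T/(C_\lambda\log K)\}$. By a union bound, w.p.a.1 the singular values of $X_J$ and $(I-Q_\infty)X_J$ lie in $[\sqrt T/2,2\sqrt T]$ for all $J\subset\mathcal N$ with $|J|\le cT/\log K$. For $b$ supported on $\mathcal C\cup J$,
$$T^{-1/2}\|Xb\|\ge\max\{\|b_J\|/2,\ c\|b_{\mathcal C}\|-2\|b_J\|\}\ge c'\|b\|.$$
The assumption therefore holds for all large $C_\lambda$, with a constant independent of $C_\lambda$.

## B Proofs

**Proof of Lemma 1.** By (2), $\hat\beta_j^{(\tau+1)}=(\hat\beta_j^{(\tau)})^2X_j'r_{\tau+1}/(T\lambda)$, and $|X_j'r_{\tau+1}|\le4T$. Comparing the weighted Ridge objective with its value at zero gives $\lambda(\hat\beta_j^{(\tau+1)}/\hat\beta_j^{(\tau)})^2\le\|y\|^2/T\le4$. ∎

**Proof of Proposition 1.** W.p.a.1, $\max_{j\in\mathcal N}\|Q_\infty X_j\|\le B/2$. For each $j\in\mathcal N$, condition on the process $z_t$ and on $X_j$. Apply Lemma A.2 with $Q=Q_\infty$, $x=X_j$ and $N=X_{\mathcal N\setminus\{j\}}$. The resulting events hold simultaneously w.p.a.1.

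Suppose inductively that $|g_{j,k}|\le1$ for all $j\in\mathcal N$ and $k<\tau$. Then $W_{j,k}=w_k(X_j;\mathbf a)\le1$ for $k\le\tau$. Projecting (7) off the range of $Q_\infty$ and separating the term of $X_j$ gives $f_k\le2\sqrt TB|g_{j,k}|/K$. With $G=1\vee\max_{i\in\mathcal N}|g_{i,\tau}|$, (A.2) yields
$$B|g_{j,\tau}|\le B/2+G\left(T^{-\delta/4}+T^{-\delta+o(1)}\right).$$
Taking the maximum over $j$ forces $G=1$, which completes the induction. Lemma A.1 with $N=X_{\mathcal N}$ now gives the rest of (i).

For (ii), condition on the process $z_t$ and apply Lemma A.2 with $N=X_{\mathcal N}$, $Q=Q_{d-2}$ and $x=X_j$. There are at most $(|\mathcal C|+1)^2$ distinct pairs $(Q,x)$. By (i), $G=1$, and by (7),
$$f_k\le2B|\mathcal C|T^{-1/2}\max_{i\in\mathcal C:\,d_i\ge d-1}\omega_{i,k}|g_{i,k}|.$$
Adding $|X_j'Qa_\tau|+|X_j'QM_\tau a_\tau|\le3\|QX_j\|$ to (A.2) gives (9). ∎

**Proof of Lemma 2.** (i) The series $F(w)$ in (11) is strictly increasing, right-continuous and unbounded, with $F(0)=0$. Its generalized inverse is therefore continuous and positive on $(0,\infty)$. For $w=V(1+\kappa)$,
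$$\sum_{k\ge1}2^{-k}(\lceil kw\rceil-1)=F(w-)\le2\theta\le F(w).$$
Put $m_\tau=\lfloor\tau w\rfloor$ and $t_\tau=\sum_{k\ge1}2^{-k-1}(m_{\tau+k}-m_\tau)-\theta$. Since $\lfloor kw\rfloor\le m_{\tau+k}-m_\tau\le\lceil kw\rceil$, we have $0\le t_\tau\le1/2$. Hence $\tilde p_\tau=m_\tau+t_\tau-\theta$ satisfies
$$\phi(\tilde p_\tau+\theta)=m_\tau+2t_\tau=\sum_{k\ge1}2^{-k}m_{\tau+k}-2\theta=\tilde p_{\tau+1}.$$
The map $\phi$ is nondecreasing and commutes with integer translations. Thus $p_\tau-\tilde p_\tau$ is bounded, and $p_\tau=\tau w+O(1)$. The sequence increases because $\phi(x)\ge x$.

(ii) Identity (12) follows by separating the cases $p_\tau\ge d-1$ and $p_\tau<d-1$. Next, $\phi(x)<d$ exactly when $x<d-1/2$, and in that case $(\phi(x)-d+1)_+=2(x-d+1)_+$.

(iii) Up to the first time its fractional part is at least $1/2$, $p_\tau+\theta$ equals $(2^{\tau+1}-1)\theta$ modulo one. Every interval contains an irrational $\theta$ for which $(2^n-1)\theta$ has fractional part above $1/2$ for some $n\ge1$. For the least such $n$, $p_n$ is an integer, so the orbit repeats modulo one. Irrationality excludes multiples of $1/2$. Nearby values of $\theta$ give the same integer $p_n$, and $p_1,\ldots,p_{n-1}$ are continuous in $\theta$. This proves the uniform convergence. ∎

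**Proof of Proposition 2.** Let $\Gamma_{d,\tau}=B^{-1/2}\vee T^{1/2-\kappa(d-1-p_\tau)_+}$, which is nonincreasing in $d$ and nondecreasing in $\tau$. The weight bound holds at $\tau=0$. Suppose it holds through time $\tau$, and that the score bound holds before $\tau$.

We show by induction on $d$ that $|g_{j,\tau}|\le\Gamma_{d,\tau}$ whenever $d_j\ge d$. For $d-1\le p_\tau$, this follows from (4). For $d-1>p_\tau$, $d_i\ge d-1$ and $k\le\tau$, the induction hypotheses give
$$\omega_{i,k}|g_{i,k}|\le T^{-\kappa_0+\kappa(p_\tau-d+2)_+}\Gamma_{d-1,\tau}\le T^{\kappa-\kappa_0}\Gamma_{d,\tau}.$$
By (8) and (9), $B|g_{j,\tau}|\le o(B^{1/2})+o(1)\Gamma_{d,\tau}$, which proves the score bound. Letting $d$ grow covers $d_j=\infty$. The weight bound at time $\tau+1$ follows from (5) and Lemma 2(ii). The last assertion holds because $\pi_k\le1$. ∎

**Proof of Lemma 3.** First, w.p.a.1,
$$\sup_{\|a\|=1}\#\{i\in\mathcal N:|X_i'a|\le1/K\}\le T(\log T)^2.\tag{B.1}$$
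Indeed, a net of mesh $1/(2K\sqrt T)$ has $\exp\{O(T\log T)\}$ points. At each of them, the probability that at least $m$ indices satisfy $|X_i'a|\le2/K$ is at most $2^m/m!$. A union bound and (4) give (B.1).

For $k\le\tau_0$, taking traces in Proposition 1(i) gives $\sum_{i\in\mathcal N}W_{i,k}\ge KT^{-o(1)}\ge W_{j,k}$. All noise weights are at most one, so at least $KT^{-o(1)}$ of them are at least $T^{-o(1)}$ at time $\tau_0$. Put $\tau_1=\tau_0+\lceil2\log_2T\rceil$. By (B.1), one of these indices $i$ has $|X_i'a_k|>1/K$ for all $\tau_0\le k<\tau_1$.

The ratio $R_k=W_{j,k}/W_{i,k}$ then satisfies $R_{k+1}\le4TK^2R_k^2$ and $4TK^2R_{\tau_0}\le e^{-1}$. Hence
$$R_k\le\exp(-2^{k-\tau_0}),\qquad\tau_0\le k\le\tau_1.$$
The squared coordinates of $\hat\beta^{(k-1)}$ are proportional to the weights at time $k$. We conclude that $|\hat\beta_j^{(\tau)}|\le\|\hat\beta_{\mathcal N}^{(\tau)}\|$ for all $\tau<\tau_1$.

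Next, $XX'\succeq KM_0$ implies $\|\hat\beta^{(0)}\|\le1$. Lemma 1 and $\lambda\ge e^{-T}$ give $|\hat\beta_i^{(\tau_1-1)}|\le e^{CT\log T}$. Therefore
$$|\hat\beta_j^{(\tau_1-1)}|\le e^{-T^2/2+CT\log T}\le e^{-T}/8\le\lambda/8.$$
By Lemma 1, this coordinate decreases to zero. Since $\beta_{\mathcal N}=0$, for every $\tau$,
$$|\beta_j|\le|\hat\beta_j^{(\tau)}-\beta_j|+\|\hat\beta_{\mathcal N}^{(\tau)}\|+e^{-T}\le2\|\hat\beta^{(\tau)}-\beta\|+e^{-T}.\qquad∎$$

**Proof of Theorem 1.** Choose $\kappa<\kappa_0<\delta$ with $V(1+\kappa)<V(\nu)+\epsilon/2$.

(i) By Lemma 2(i), the regressors in question have $d_j\ge p_{\bar\tau}+1+1/\kappa$. Proposition 2 gives $|g_{j,k}|\le B^{-1/2}$ for all $k\le\bar\tau$. Thus $W_{j,k}\le1$ and
$$W_{j,\bar\tau}\le B^{-(2^{\bar\tau}-1)}\le\exp(-c\sqrt\ell\log T)\le K^{-4}.$$
Lemma 3 applies.

(ii) Proposition 1(i) gives $\|\alpha_0\|\le T^{1/2+o(1)}/K$, so $\sigma_1\le T^{1+o(1)}/K^2$. For $\tau\ge1$, $\|\alpha_\tau\|\le2/(\sqrt T\lambda)$. Hence $\chi_\tau=4B^2\sigma_\tau/(T\lambda^2)$ satisfies $\chi_1\le T^{-\epsilon}$ and $\chi_{\tau+1}\le\chi_\tau^2$.

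Fix $\tau_0\ge1$ with $2^{\tau_0-1}\epsilon\ge2$. Then $\sigma_{\tau_0}\le\lambda^2/T$. If $d_j\ge d_*:=p_{\tau_0}+1$, Proposition 2 gives $W_{j,\tau_0}\le1$. Thus $|\hat\beta_j^{(\tau_0-1)}|\le\lambda/\sqrt T$, and Lemma 1 applies.

(iii) If $\nu>3/2$, take $\kappa>1/2$, so that $p_1\le1$. For $d_j\ge2$, Proposition 2 gives $(\hat\beta_j^{(0)})^2\le\sigma_1=o(T^{-2})$. If $\nu>2$, every $j$ has $|\hat\beta_j^{(0)}|\le2\sqrt T\|\alpha_0\|=o(1/T)$. Lemma 1 applies in both cases. ∎

**Proof of Theorem 2.** Take $\kappa=\delta/2$ and $\kappa_0=3\delta/4$. Fix $\tau_0$ with $(2^{\tau_0+1}-2)\delta/5>4\nu$, and then fix $s\ge p_{\tau_0}+2+1/\kappa$. By Proposition 2, every core regressor $i$ of depth at least $s-1$ has $W_{i,k}\le1$ and $|g_{i,k}|\le1$ for $k\le\tau_0$. Thus $\omega_{i,k}|g_{i,k}|\le T/K$.

The column $X_s$ is nonzero only at dates where $y,X_1,\ldots,X_{s-2}$ all vanish. Hence $Q_{s-2}X_s=0$, and (9) gives $|g_{s,k}|\le T^{-\delta/5}$ for $k\le\tau_0$. By (5), $W_{s,\tau_0}\le K^{-4}$. Lemma 3 bounds the error below by $1/(2\sqrt2)-e^{-T}>1/3$. ∎

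**Proof of Theorem 3.** By Lemma 2, choose a regular $\kappa>\delta$ with $V(1+\kappa)>V(\nu)-\epsilon/2$. Put
$$q_\tau=\sigma_\tau/\lambda_\tau,\qquad h_{j,\tau}=q_\tau W_{j,\tau},\qquad v_{j,\tau}=X_j'r_\tau/T.$$
Then $|v_{j,\tau}|\le4$, and (2) becomes
$$\hat\beta_j^{(\tau)}=h_{j,\tau}v_{j,\tau},\qquad T^\kappa h_{j,\tau+1}=(T^\kappa h_{j,\tau})^2\,\frac{Tv_{j,\tau}^2}{(\log T)^2}.\tag{B.2}$$

*Step 1: irrelevant regressors.* The recursion for $\sigma_\tau$ gives $T^\kappa q_{\tau+1}\le(T^\kappa q_\tau)^2\,4B^2/(\log T)^2$. Therefore
$$T\pi_\tau/K\le q_\tau\le T^{-\kappa}(C/\log T)^{2^\tau-1}.$$
In particular, $\omega_{j,\tau}\le h_{j,\tau}$. Proposition 2 applies with $\kappa$ in the role of $\kappa_0$ and any smaller exponent $\kappa'$.

By Propositions 1 and 2, $W_{j,\tau}\le1$ for $j\notin S$ and $\tau\le\bar\tau$. Since $q_{\bar\tau}$ is smaller than every power of $1/T$, so is $|\hat\beta_j^{(\bar\tau-1)}|$ for these $j$. By Lemma 1, these coefficients then decrease to zero. For earlier iterations, use $|\hat\beta_{s+1}^{(\tau)}|\le4T^{-\kappa}$ and
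$$X_{\mathcal N}\hat\beta_{\mathcal N}^{(\tau)}=(Kq_\tau/T)M_\tau r_\tau.\tag{B.3}$$
Together these facts give
$$\|X_{S^c}\hat\beta_{S^c}^{(\tau)}\|\le T^{1/2-c}\qquad\text{for all }\tau\ge0.\tag{B.4}$$

*Step 2: upper bounds on the chain.* For integers $j>p_\tau$, define
$$\bar h_{j,\tau}=T^{-\kappa+\kappa(p_\tau-j+1)_+},\qquad\bar v_{j,\tau}=T^{-1/2}\vee T^{-\kappa(j-1-p_\tau)_+}.$$
Regularity gives $\mu:=\min_\tau\operatorname{dist}(p_\tau+\theta,\frac12\mathbb Z)>0$ and $\bar h_{j,\tau}\le T^{-c}$. For $j>p_\tau+1$,
$$\bar v_{j,\tau}=T^{-1/2}\vee(\bar h_{j-1,\tau}\bar v_{j-1,\tau}).\tag{B.5}$$
The smaller term in this maximum is at most $T^{-c}\bar v_{j,\tau}$, because $|\kappa(j-1-p_\tau)-1/2|\ge\kappa\mu$.

Fix $\eta>0$, small relative to these exponents $c$ and to $\kappa-\delta$. Apply Proposition 2 with $\kappa'$ close to $\kappa$, and use Lemma 2(iii). For $k\le\tau\le\bar\tau$ and core $i$ with $d_i\ge j>p_\tau$, we obtain
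$$h_{i,k}\le T^\eta\bar h_{j,\tau},\qquad|v_{i,k}|\le2BT^{-1/2}|g_{i,k}|\le T^\eta\bar v_{j,\tau}.\tag{B.6}$$

For $m+2\le j\le s$, let $\zeta_{j,m}=T^{-1/2}X_j'u^{[m]}$. By (3), $X_j$ is independent of $u^{[m]}$. Given $u^{[m]}$, the variable $\zeta_{j,m}$ is thus centered Gaussian with variance $\|u^{[m]}\|^2/T$, which is of order one on (4). A union bound over at most $s^2$ pairs gives, w.p.a.1,
$$1/\log T\le|\zeta_{j,m}|\le\log T\qquad\text{for all such }j,m.\tag{B.7}$$

*Step 3: lower bounds on the chain.* Let $\tau_*$ be the largest integer with $2^{\tau_*}\le\log T/\ell^2$, and let $c_0=1\wedge\kappa\mu$. We claim that, for a bounded sequence $C_\tau$, all $\tau\le\tau_*$ and all $j\in S$,
$$\begin{aligned}h_{j,\tau}&\ge T^{c_0}&&\text{if }j\le p_\tau,\\ h_{j,\tau}&\ge T^{-C_\tau/\ell}\,\bar h_{j,\tau}&&\text{if }j>p_\tau,\\ T^\kappa h_{j,\tau}&\ge(\log T)^{-5(2^\tau-1)}&&\text{if }j\ge p_\tau+1.\end{aligned}\tag{B.8}$$
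We take $C_\tau=5$ when $p_\tau$ is an integer, and $C_\tau=(2\theta+6)(C_{\tau-1}+1)$ otherwise. This sequence is bounded by periodicity. When $p_\tau$ is an integer, the third line implies the second. The claim holds at $\tau=0$.

Assume it at some $\tau<\tau_*$, put $m=s\wedge\lfloor p_\tau\rfloor$, and drop the index $\tau$. The exponents $c$ below depend only on $c_0$ and the constants of Steps 1 and 2, so they do not deteriorate along the induction.

By (B.6), $|\hat\beta_i|\le4h_i\le T^{-c}$ for $m<i\le s+1$. The first $m$ normal equations are $v_j=\hat\beta_j/h_j$, with $1/h_j\le T^{-c_0}$. Together with (4) and (B.4), they give
$$\max_{j\le m}|\hat\beta_j-\beta_j^{[m]}|\le T^{-c}.$$
Since $\rho^s\ge T^{-1/(2\ell)}$, these coordinates have $h_{j,\tau+1}=\hat\beta_j^2/\lambda\ge T^{c_0}$. If $m=s$, the induction step is complete. Otherwise, (3) gives
$$v_{m+1}=\frac{\rho^{m+1}}{n_m\sqrt{1+\rho^2}}+O(T^{-c})\ge T^{-1/\ell}=T^{-1/\ell}\,\bar v_{m+1}.$$
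For $m+2\le j\le s$, write
$$v_j=\frac{\zeta_{j,m}}{\sqrt T}-\sum_{i\in\mathcal C}\hat\Sigma_{ji}(\hat\beta_i-\beta_i^{[m]})-\frac{X_j'X_{\mathcal N}\hat\beta_{\mathcal N}}T.$$
Replacing $\hat\Sigma$ by $\Sigma$ costs $O(T^{-1/2-c})$ and leaves only $i=j-1,j,j+1$. By (B.6), the last two contribute $O(T^{2\eta}\bar h_j\bar v_j)$. By (B.3), (8), (9) and (B.6), the noise term is at most
$$T^{\delta-\kappa+o(1)}\left(T^{-1/2}+T^{2\eta}\bar h_{j-1}\bar v_{j-1}\right).$$
Hence
$$v_j=\frac{\zeta_{j,m}}{\sqrt T}+\frac\rho{1+\rho^2}h_{j-1}v_{j-1}+O(T^{-c}\bar v_j).\tag{B.9}$$

We now use the gap between the two terms in (B.5).

- If $\bar v_j=T^{-1/2}$, then (B.6) and (B.7) show that the first term of (B.9) dominates. Thus $|v_j|\ge T^{-1/2}/(2\log T)$.
- The case $\bar v_j>T^{-1/2}$ occurs for at most $\theta+1$ consecutive indices starting at $m+2$. For these, (B.7), (B.8) and induction on $j$ show that the second term dominates. Thus $|v_j|/\bar v_j\ge T^{-(C_\tau+1)/\ell}|v_{j-1}|/\bar v_{j-1}$.

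It follows that $|v_j|\ge T^{-(\theta+2)(C_\tau+1)/\ell}\,\bar v_j$ for all $m<j\le s$. By (B.2) and (12),
$$T^\kappa h_{j,\tau+1}\ge T^{2\kappa(p_\tau+\theta-j+1)_+-(2\theta+6)(C_\tau+1)/\ell}.$$
If $j\le p_{\tau+1}$, then $p_\tau+\theta-j+1\ge1/2+\mu$, which gives the first line of (B.8) at $\tau+1$. If $j>p_{\tau+1}$ and $p_{\tau+1}$ is not an integer, Lemma 2(ii) gives the second line. Finally, $j\ge p_{\tau+1}+1$ implies $j-1\ge p_\tau+\theta$, so $\bar v_j=T^{-1/2}$. The bound $|v_j|\ge T^{-1/2}/(2\log T)$ and (B.2) then give the third line. This proves (B.8).

*Step 4: all later iterations.* Let $m=s\wedge\lfloor p_{\tau_*}\rfloor$. For a vector $h$ of positive weights, define
$$b(h)=\{\Sigma_{SS}+\operatorname{diag}(1/h_j)\}^{-1}\mathbb E(x_{S,t}y_t),$$
and extend $b$ by continuity to weights $0$ and $\infty$. The normal equations, (4) and (B.4) give $\|\hat\beta_S^{(\tau)}-b(h_{\cdot,\tau})\|\le T^{-c}$ for every $\tau$.

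The matrix being inverted is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative and, by the resolvent identity, entrywise nondecreasing in each $h_j$. The vector $\mathbb E(x_{S,t}y_t)$ is nonnegative. Consequently, if $h_{j,\tau}\ge T^{c_0}$ for all $j\le m$, then
$$\beta_j^{[m]}-T^{-c}\le\hat\beta_j^{(\tau)}\le\beta_j+T^{-c},\qquad j\in S.\tag{B.10}$$
This in turn gives $h_{j,\tau+1}\ge T^{c_0}$ for $j\le m$. Starting from (B.8), we obtain (B.10) for every $\tau\ge\tau_*$.

By (3), $0\le\beta_j-\beta_j^{[m]}\le C\rho^{m+|m-j|}$, and the difference vanishes if $m=s$. With Step 1, the iterates are bounded, and each limit point satisfies
$$\{1,\ldots,m\}\subseteq\operatorname{supp}(\hat\beta)\subseteq S,\qquad\|\hat\beta-\beta\|\le C\rho^{p_{\tau_*}}+T^{-c}.$$
Since $p_{\tau_*}/L_T\to V(1+\kappa)>V(\nu)-\epsilon/2$, the first two assertions follow.

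If $s\le\{V(\nu)-\epsilon\}L_T$, then $m=s$. For $j\in S$ and $\tau>\tau_*$, (B.10) gives $|v_{j,\tau}|=\lambda|\hat\beta_j^{(\tau)}|/(\hat\beta_j^{(\tau-1)})^2\le\lambda T^{o(1)}$. Each limit point thus solves the least-squares equations on $S$ up to $o(1/T)$. The last assertion follows because $\hat\Sigma_{SS}\succeq cI$. ∎

**Proof of Corollary 1.** The statements on support follow from Theorems 1(i) and 3. For the rate, let $\epsilon'>0$ be small and apply Theorem 1(i) to $j=\lceil\{V(\nu)+\epsilon'\}L_T\rceil\le s$. Since $\beta_j\asymp\rho^j$, w.p.a.1 the error is at least $c\rho^{\{V(\nu)+\epsilon'\}L_T}$ for every tuning and iteration. Theorem 3 provides a tuning whose limiting error is at most $\rho^{\{V(\nu)-\epsilon'\}L_T}$. The result follows because $\rho^{L_T}=(\log T)^{-\log_2(1/\rho)}$ and $\epsilon'$ is arbitrary. ∎
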